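# Quantum and super-quantum capacities of the Gaussian interference channel in the weak-interference limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quek and Shor built a discrete interference channel on which entangled senders outperform classical ones, while senders holding PR-boxes outperform both. They asked whether such separations occur with Gaussian noise, and whether they survive noise in the boxes. We show that they do when the interference is weak enough. Consider the real scalar Gaussian interference channel with a fixed number of users and fixed signal-to-noise ratios. Scale its cross gains by $\epsilon\to0$, and let only the senders share a resource. For every positive weighting of the rates, non-signaling boxes raise the capacity by $\Gamma\epsilon^2+O(\epsilon^3)$. Entanglement of arbitrary finite dimension raises it by $(\Gamma+o(1))\epsilon^2/\ln(1/\epsilon)$. The constant $\Gamma$ is explicit, is the same in both formulas, and is positive for almost all cross gains. When $\Gamma>0$ and $\epsilon$ is small, one suitable pair of senders with an unlimited supply of PR-boxes of accuracy above $(3+\sqrt6)/6\approx0.908$ beats every such entangled strategy. The main tool is a quantum dependence-balance inequality.

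## I. Introduction

Bell's theorem says that measurements on an entangled state can produce correlations that shared randomness cannot [1]. The CHSH game measures the difference [2]. Two separated players receive uniform bits $x,y$ and must answer with bits $a,b$ such that
$$a\oplus b=xy. \tag{1}$$
The best winning probability is $3/4$ classically and $\cos^2(\pi/8)$ with entanglement [3]. Popescu and Rohrlich observed that a device which always satisfies (1), now called a *PR-box*, need not permit signaling [4]. So there are three nested classes of resources: classical, quantum, and non-signaling or *super-quantum*.

Quek and Shor showed that Shannon capacity can distinguish all three [5]. Their channel erases its output unless the senders' inputs satisfy (1). They asked for similar separations on the channels used to model real interference, which have continuous inputs and Gaussian noise. They also asked about noisy PR-boxes.

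Later separations for assisted senders have likewise used channels that check the winning condition of a game [6–8]. General inner and outer bounds for entangled senders appear in [9, 10]. Gains on more natural channels are known when the box extends to the receivers [11–13], or when the senders observe a channel state [14]. To our knowledge, entangled and non-signaling senders have not been separated on an additive Gaussian channel. Such a channel contains no game whose quantum value could serve as a converse.

This paper finds the leading-order gain from each resource on the Gaussian interference channel with weak interference. Without assistance, treating interference as noise is known to achieve the two-user sum capacity in this regime [15]. Assisted senders can do better by making their codewords slightly correlated, so that interference reinforces the signal. To do so, each sender lets the resource choose her codeword from a list, and the list costs rate. We show that the relevant small correlations $\rho$ cost $\frac12\rho^2$ with non-signaling boxes and $\frac12\rho^2\ln(1/|\rho|)$ with entanglement.

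Choosing correlated codewords from lists goes back to Marton [16]. Noorzad, Effros and Langberg used it to obtain large gains from a little communication between encoders [17]. Our converses develop the dependence-balance idea of Hekstra and Willems [18]. Transportation inequalities were brought to interference channels by Polyanskiy and Wu [19].

Section II fixes the model. Section III states the main theorem and treats the three resources in turn. Section IV considers perfect PR-boxes, noisy PR-boxes and Bell pairs, and Section V lists open questions. The longer proofs are in the appendices.

## II. Notation

There are $K\ge2$ sender-receiver pairs. In $n$ channel uses, sender $i$ transmits $X_i\in\mathbb R^n$ and receiver $i$ obtains
$$Y_i=\sqrt{P_i}\,X_i+\epsilon\sum_{j\ne i}h_{ij}X_j+Z_i. \tag{2}$$
Here $P_i>0$ and $h_{ij}\in\mathbb R$ are fixed. The letters $Z,Z',Z_i$ denote independent standard Gaussian noise vectors. Logarithms are natural. For random vectors in $\mathbb R^n$ we write
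$$\langle A,B\rangle=\tfrac1n\mathbb E[A\cdot B],\qquad \|A\|^2=\langle A,A\rangle .$$
The power constraint is $\|X_i\|\le1$. A subscript $-i$ refers to all senders other than $i$.

The messages $M_i$ are independent and uniform. A *strategy* is a finitely supported conditional law of $(X_1,\dots,X_K)$ given the messages.

- It is *classical* if it is a mixture of deterministic local encodings.
- It is *quantum* if $X_i$ is the outcome of a measurement, chosen according to $M_i$, on part $i$ of a shared state. The dimension is finite but unrestricted.
- It is *super-quantum* if, for each $i$, the law of $X_{-i}$ given the messages does not depend on $M_i$. This class contains the other two.

Receiver $i$ decodes $M_i$ from $Y_i$ alone, with error probability tending to zero as $n\to\infty$. Fix weights $w_i>0$. The *capacity* for a class of strategies is the supremum of $\sum_iw_iR_i$ over achievable rates. Unit weights give the sum capacity.

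Gaussian codes that treat interference as noise achieve
$$T=\sum_iw_iT_i,\qquad T_i=\frac12\ln\Big(1+\frac{P_i}{1+\epsilon^2\eta_i}\Big),\qquad \eta_i=\sum_{j\ne i}h_{ij}^2 .$$
We also put
$$g_{ij}=\frac{\sqrt{P_i}\,h_{ij}}{1+P_i},\qquad \gamma_{ij}=w_ig_{ij}+w_jg_{ji},\qquad b_{ij}=\frac{\gamma_{ij}}{w_i+w_j},$$
$$\Gamma=\sum_{i<j}\frac{\gamma_{ij}^2}{2(w_i+w_j)},\qquad \Lambda=\ln\frac1\epsilon .$$

Throughout, $\epsilon>0$ is sufficiently small. In the converses, implied constants depend only on $K,P,h,w$. They do not depend on $n$, the strategy or the dimension.

We often use the I-MMSE formula [20]. For side information $U$,
$$\frac1nI(X;\sqrt PX+Z\mid U)=\frac12\int_0^Pm(s)\,ds,\qquad m(s)=\big\|X-\mathbb E[X\mid\sqrt sX+Z,U]\big\|^2. \tag{3}$$

## III. The Gaussian channel

**Theorem 1 (The three capacities).** *For the channel (2), as $\epsilon\to0$,*
$$\begin{aligned}
C_{\rm classical}&=T+O(\epsilon^3),\\
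C_{\rm quantum}&=T+(\Gamma+o(1))\,\frac{\epsilon^2}{\ln(1/\epsilon)},\\
C_{\text{super-quantum}}&=T+\Gamma\epsilon^2+O(\epsilon^3).
\end{aligned}$$
*If some $\gamma_{ij}\neq0$, then $C_{\rm classical}<C_{\rm quantum}<C_{\text{super-quantum}}$ for all sufficiently small $\epsilon$.*

For example, take unit weights, $P_i=P$ and a nonzero symmetric matrix $h$. To leading order, boxes then recover a fraction $1/(1+P)$ of the rate lost to interference. The fraction that entanglement recovers tends to zero.

### A. Bounds common to all three resources

The first lemma says that a codeword from a good code is about as hard to estimate as a Gaussian vector.

**Lemma 1 (Estimating a codeword).** *Suppose $\|X\|\le1$ and the quantity (3) is at least $\frac12\ln(1+P)-\delta$. Then, for $0\le s\le P/2$,*
$$m(s)\ge\frac1{1+s}-O(\delta),\qquad \big\|\mathbb E[X\mid\sqrt sX+Z,U]\big\|^2\le s+O(\delta). \tag{4}$$

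*Proof.* Independent observations at signal-to-noise ratios $s$ and $v$ are equivalent to one at $s+v$. Estimating the error of the first linearly from the second gives
$$m(s+v)\le \frac{m(s)}{1+v\,m(s)} .$$
So the deficit $1/(1+s)-m(s)$ is nonnegative. The map $z\mapsto z/(1+vz)$ has derivative at least $(1+v)^{-2}$ on $[0,1]$. Hence a deficit at $s$ persists, up to a constant factor, on $[s,s+P/2]$. By (3), the deficit has integral at most $2\delta$, which proves the first bound. The second follows because the squared norm of the estimate is $\|X\|^2-m(s)$. ∎

All our codes have one form. In a *list scheme* of length $n$, sender $i$ has a random seed $G_i$, independent of the other seeds. The seed determines $N_i$ vectors $x_i(G_i,a)$, and for each fixed $a$ this vector is standard Gaussian in $\mathbb R^n$. The sender feeds her seed to the shared resource, receives an index $a_i$, and selects $\xi_i=x_i(G_i,a_i)$.

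**Lemma 2 (Rate of a list scheme).** *Suppose $|\|\xi_i\|^2-1|\le\tau\le\epsilon^2$, and $\langle\xi_i,\xi_j\rangle=O(\epsilon)$ for $i\ne j$. Then repeated use of the resource achieves the weighted rate*
$$T+\epsilon\sum_{i<j}\gamma_{ij}\langle\xi_i,\xi_j\rangle-\sum_iw_i\frac{\ln N_i}{n}-O(\tau+\epsilon^3). \tag{5}$$

*Proof.* Transmit $X_i=\xi_i/\sqrt{1+\tau}$. This defines a memoryless interference channel from seeds to outputs. Independent random codebooks of seeds achieve the rates $I(G_i;Y_i)/n$.

Let $q(y|x)$ and $q(y)$ be the densities of $N(\sqrt{P_i}x,I)$ and $N(0,(1+P_i)I)$. For each $y$, the function
$$\frac1{N_i}\sum_a\frac{q(y\mid x_i(G_i,a))}{q(y)}$$
has mean one over $G_i$. So its expected logarithm at $y=Y_i$ is at most $I(G_i;Y_i)$. Keeping only the term $a=a_i$ gives
$$\frac{I(G_i;Y_i)+\ln N_i}{n}\ge\frac12\ln(1+P_i)+\frac{\|Y_i\|^2}{2(1+P_i)}-\frac12\|Y_i-\sqrt{P_i}\xi_i\|^2 .$$
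The right side equals $T_i+\epsilon\sum_{j\ne i}g_{ij}\langle\xi_i,\xi_j\rangle+O(\tau+\epsilon^3)$. ∎

For the converses, Fano's inequality leaves us to bound $\frac1n\sum_iw_iI(M_i;Y_i)$. We need only consider strategies for which this is at least $T$. The next lemma shows that each of them obeys a bound of the same form as (5).

**Lemma 3 (Reduction of an arbitrary strategy).** *Suppose a super-quantum strategy has $\sum_iw_iI(M_i;Y_i)\ge nT$. Then each sender can generate, from $(M_i,X_i)$ and private randomness, a vector $X_i^*$ with the same law as $X_i$, so that the following holds. Put*
$$\rho_{ij}=\langle X_i^*,X_j^*\rangle,\qquad\bar\rho=\max_{i\ne j}|\rho_{ij}|,\qquad d_0=\epsilon\bar\rho+\epsilon^3 .$$

*(a) We have $\bar\rho=O(\epsilon)$, and there are numbers $0\le\kappa_i=O(d_0)$ with*
$$\frac1n\sum_iw_iI(M_i;Y_i)\le T+\epsilon\sum_{i<j}\gamma_{ij}\rho_{ij}-\sum_iw_i\kappa_i+O(\epsilon^3). \tag{6}$$

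*(b) We have $I(X_i^*;X_{-i}^*)\le n\kappa_i$. For a quantum strategy, also $I(X_i^*;B_i)\le n\kappa_i$, where $B_i$ is the joint system of the other senders before they measure.*

*(c) The bounds (4) hold for $X=X_i^*$, $U=X^*_{-i}$, $\delta=d_0$ and $0\le s\le P_i/4$.*

*(d) For a classical strategy, $\bar\rho=O(\epsilon^2)$.*

The proof is in Appendix A. In the rest of this section we work with the vectors $X_i^*$ and drop the stars.

### B. Capacity with a classical strategy

The rate $T$ is achievable without assistance. By Lemma 3(d), the right side of (6) is at most $T+O(\epsilon^3)$. This proves the first line of Theorem 1.

### C. Capacity with super-quantum assistance

**Lemma 4 (Lists chosen by a box).** *Fix $\epsilon$ and $\zeta>0$. There are non-signaling list schemes for which, as $n\to\infty$,*
$$\|\xi_i\|\to1,\qquad\langle\xi_i,\xi_j\rangle\to\epsilon b_{ij},\qquad \frac{\ln N_i}n\to\frac{\epsilon^2}2\sum_{j\ne i}b_{ij}^2+O(\epsilon^3)+\zeta .$$

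Appendix B gives the construction. Taking $\zeta=\epsilon^3$ in (5) yields the rate $T+\Gamma\epsilon^2-O(\epsilon^3)$.

For the converse, we reveal a noisy weighted sum of the codewords to a fictitious observer. From her point of view, this gradually removes the correlation between sender $i$ and the others. We will measure how much dependence it uses up.

Fix $i$ and put $r=(\sum_{j\ne i}\rho_{ij}^2)^{1/2}$. We may assume $r>0$, since the bounds on $\kappa_i$ below are otherwise trivial. Let $c_i=1$ and $c_j=\rho_{ij}/r$ for $j\ne i$. For $0\le s\le r$, define
$$L=\sum_jc_jX_j,\qquad V_s=sL+\sqrt s\,Z,\qquad\hat X_j=\mathbb E[X_j\mid V_s].$$
The average conditional covariance of senders $j\neq l$ is
$$q_{jl}(s)=\rho_{jl}-\langle\hat X_j,\hat X_l\rangle .$$
The observation $V_s$ is a function of $X_{-j}$ and $\sqrt s\,c_jX_j+Z$. So Lemma 3(c) gives $\|\hat X_j\|^2\le sc_j^2+O(d_0)$. Since $\sum_{l\ne i}c_l^2=1$, Cauchy–Schwarz yields
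$$\sum_{l\ne i}c_lq_{il}(s)\ge r-s-O(d_0),\qquad |q_{jl}(s)|=O(\bar\rho+d_0). \tag{7}$$

**Lemma 5 (Cost of correlation with a box).** $\kappa_i\ge\frac12\sum_{j\ne i}\rho_{ij}^2-O(\epsilon^3)$.

*Proof.* Let $\Phi(s)=I(X_i;X_{-i}\mid V_s)/n$. The chain rule gives
$$n\Phi(s)-n\Phi(0)=I(X_i;V_s\mid X_{-i})+I(X_{-i};V_s\mid X_i)-I(X_i,X_{-i};V_s).$$
Differentiate using (3). In the first two terms, dropping the extra conditioning can only increase the estimation error. With $S=L-X_i$ and $\hat S=\mathbb E[S\mid V_s]$, we obtain
$$2\Phi'(s)\le\|X_i-\hat X_i\|^2+\|S-\hat S\|^2-\|X_i+S-\hat X_i-\hat S\|^2=-2\sum_{l\ne i}c_lq_{il}(s).$$
Integrate over $[0,r]$, using (7), $\Phi(0)\le\kappa_i$ and $\Phi(r)\ge0$. ∎

By (6), the gain over $T$ is therefore at most
$$\sum_{i<j}\Big[\epsilon\gamma_{ij}\rho_{ij}-\frac{w_i+w_j}2\rho_{ij}^2\Big]+O(\epsilon^3)\le\Gamma\epsilon^2+O(\epsilon^3).$$
This proves the third line of Theorem 1.

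### D. Capacity with quantum assistance

**Lemma 6 (Lists chosen by a measurement).** *For each $\zeta>0$ there are a constant $\nu$ and quantum list schemes of every sufficiently large length $n$ such that*
$$\|\xi_i\|^2=1+O(1/n),\qquad\Big|\sqrt{n/\nu}\,\langle\xi_i,\xi_j\rangle-b_{ij}\Big|\le\zeta,$$
$$\ln N_i\le\frac\nu4\sum_{j\ne i}b_{ij}^2\,\ln n+O(1).$$
*The implied constants may depend on $\zeta$.*

Appendix C gives the construction. Take $n=\lceil\nu\Lambda^2/\epsilon^2\rceil$, so that $\ln n=(2+o(1))\Lambda$. Then (5) is at least
$$T+\Big(\Gamma-\zeta\sum_{i<j}|\gamma_{ij}|-o(1)\Big)\frac{\epsilon^2}\Lambda .$$
Since $\zeta$ is arbitrary, this is the required lower bound.

For the converse we must improve Lemma 5 by a factor of $\Lambda$. We may assume that the shared state is pure, by giving its purification to sender 1. Drawing a message, measuring, and generating $X_j^*$ together form one local measurement. After a local isometry, that measurement is projective. So we have a unit vector $\Psi\in\bigotimes_j\mathcal H_j$, and each $X_j$ is an $n$-tuple of commuting Hermitian operators $X_{j,t}$ on $\mathcal H_j$. Now $B_j=\bigotimes_{l\ne j}\mathcal H_l$.

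The observer obtains $V_s$ by a weak measurement of $L$. Given $V_s=y$, the state is
$$\Psi_{s,y}\propto\exp\big(y\cdot L/2-s|L|^2/4\big)\Psi .$$
Measuring all the $X_j$ in this state produces their classical conditional law, so (7) still holds. We follow the Holevo informations
$$\Phi_j(s)=\tfrac1nI(X_j;B_j\mid V_s),\qquad\Phi_j(0)\le\kappa_j .$$

We also need to know how much $B_j$ reveals about a single coordinate of $X_j$. In the state $\Psi_{s,y}$, let $\sigma$ be the reduced state on $B_j$, and let
$$\alpha_t=\operatorname{tr}_j\big[(X_{j,t}-\hat X_{j,t})\Psi_{s,y}\Psi_{s,y}^\dagger\big].$$
Define
$$F_j(s)=\frac1n\,\mathbb E\sum_{t=1}^n\max_{G=G^\dagger}\big(2\operatorname{tr}\alpha_tG-\operatorname{tr}\sigma G^2\big). \tag{8}$$
The expression in parentheses is the drop in mean squared error when one measures $G$ and adds the outcome to the estimate $\hat X_{j,t}$ (see [21]).

**Lemma 7 (Quantum dependence balance).** *For every $j$ and every $u_0>0$,*
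$$\Phi_j(s)\le\Phi_j(0)+\sum_{l\ne j}\int_0^s\Big[-c_jc_l\,q_{jl}\ln\frac1{u_0}+u_0+\frac{\sqrt{F_jF_l}}{u_0}\Big]ds' .$$

The proof is in Appendix D. When the $F_j$ are small we can take $u_0$ small, and the dependence then falls faster than in Lemma 5 by a logarithmic factor. The next lemma shows that a good code forces the $F_j$ to be small.

**Lemma 8 (Single coordinates are hidden).** *For $0\le s\le r$,*
$$F_j(s)=O\big(\Phi_j(s)+d_0+s^2+s\bar\rho\big).$$

*Proof.* Put $s_j=sc_j^2$, $v=P_j/8$ and $Y'=\sqrt vX_j+Z'$. We bound $J=I(X_j;Y'\mid V_s,B_j)/n$ from both sides.

Data processing gives $I(Y';B_j\mid V_s)\le n\Phi_j$. Also, conditioning on $X_{-j}$ can only reduce the entropy of $Y'$. By (3) and Lemma 3(c),
$$J\ge\frac1nI(X_j;Y'\mid V_s,X_{-j})-\Phi_j\ge\frac12\ln\Big(1+\frac v{1+s_j}\Big)-O(d_0)-\Phi_j .$$

By strong subadditivity, $nJ\le\sum_tI(X_{j,t};Y'_t\mid V_s,B_j)$. In term $t$, replace $B_j$ by the outcome of the optimal measurement in (8). This can only increase the conditional entropy of $Y'_t$. The Gaussian maximum-entropy bound and concavity of the logarithm give
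$$J\le\tfrac12\ln\big(1+v(\|X_j-\hat X_j\|^2-F_j)\big).$$
Finally,
$$\|X_j-\hat X_j\|^2\le\|X_j-c_jV_s\|^2\le1-s_j+O(s^2+s\bar\rho).$$
Since $1-s_j\le 1/(1+s_j)$, comparing the two bounds on $J$ proves the lemma. ∎

**Lemma 9 (Cost of correlation with entanglement).** *For a quantum strategy,*
$$\kappa_i\ge\frac\Lambda2\sum_{j\ne i}\rho_{ij}^2-O\big(\sqrt\Lambda\,\bar\rho^2+\epsilon^2\Lambda^{-3/2}\big).$$

*Proof.* Let $d=\Lambda\bar\rho^2+\epsilon^2/\Lambda$ and $u_0=\sqrt d$. Since $\bar\rho=O(\epsilon)$, we have
$$d_0\le d,\qquad r=O(\bar\rho)=O\big(\sqrt{d/\Lambda}\big),\qquad\ln(1/u_0)=\Lambda+O(\ln\Lambda).$$
Let $\Phi^*$ be the maximum of $\Phi_j(s)$ over all $j$ and all $s\le r$. It is finite because the dimension is finite. Lemma 8 gives $F_j=O(\Phi^*+d)$. By Lemma 7 and (7),
$$\Phi^*\le O(d)+r\cdot O\Big(\Lambda(\bar\rho+d)+\sqrt d+\frac{\Phi^*}{\sqrt d}\Big)=O(d)+O(\Lambda^{-1/2})\,\Phi^* .$$
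Hence $\Phi^*=O(d)$, and every $F_j$ is $O(d)$ on $[0,r]$.

Now apply Lemma 7 with $j=i$ and use the first bound in (7):
$$0\le\Phi_i(r)\le\kappa_i-\big(\Lambda+O(\ln\Lambda)\big)\Big(\frac{r^2}2-O(rd)\Big)+O(r\sqrt d).$$
Each error term is $O(d/\sqrt\Lambda)$, which gives the claim. ∎

By (6), the gain over $T$ is at most
$$\sum_{i<j}\Big[\epsilon\gamma_{ij}\rho_{ij}-\big(\Lambda-O(\sqrt\Lambda)\big)\frac{w_i+w_j}2\rho_{ij}^2\Big]+O(\epsilon^2\Lambda^{-3/2})\le\big(\Gamma+O(\Lambda^{-1/2})\big)\frac{\epsilon^2}\Lambda .$$
This completes the proof of Theorem 1.

## IV. Capacity separations with PR-boxes and Bell pairs

We now turn to the particular resources of [5]. Senders who hold boxes may use as many as they wish, together with shared randomness. A PR-box has *accuracy* $p$ if, on each input and independently in each use, it satisfies (1) with probability $p$.

We use two results about a Boolean function $f(x,y)$ on a finite domain.

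- With perfect PR-boxes, two parties can produce bits with $a\oplus b=f(x,y)$ without communicating [22].
- For each $p>(3+\sqrt6)/6$ there is $\beta>0$, independent of $f$ and its domain, such that boxes of accuracy $p$ achieve this with probability at least $(1+\beta)/2$ on every input [23].

Below, these protocols are applied to sufficiently fine finite roundings of the seeds.

**Theorem 2 (Perfect and noisy PR-boxes).**

*(a) For $K=2$, perfect PR-boxes achieve $T+(\Gamma-o(1))\epsilon^2$.*

*(b) Let $K$ be arbitrary and $\gamma_{ij}\neq0$. Suppose senders $i$ and $j$ share boxes of accuracy $p>(3+\sqrt6)/6$. Then there is $c>0$ such that $T+c\epsilon^2$ is achievable for all small $\epsilon$. For small $\epsilon$ this exceeds $C_{\rm quantum}$.*

*Proof.* (a) We may assume $\gamma_{12}\ne0$. Fix $k$, let $2^k$ divide $n$, and label the coordinates evenly by vectors $z_t\in\mathbb F_2^k$. The seeds are standard Gaussian vectors. The lists are
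$$x(G,a)_t=(-1)^{a\cdot z_t}G_t,\qquad a\in\mathbb F_2^k .$$
The overlap $\xi_1\cdot\xi_2$ depends on the indices only through $a_1\oplus a_2$. Using the boxes, the senders give this sum the value that maximizes $\gamma_{12}\,\xi_1\cdot\xi_2$.

As $n\to\infty$, the $2^k$ possible overlaps, divided by $\sqrt n$, converge to independent standard Gaussians and have bounded second moments. Let $\mu_k$ be the expected maximum of these Gaussians. By (5), with $\tau=0$, the gain is at least
$$\frac{\epsilon|\gamma_{12}|(\mu_k-o(1))}{\sqrt n}-\frac{(w_1+w_2)k\ln2}n-O(\epsilon^3).$$
The best $n$ is of order $\epsilon^{-2}$ and gives $(\Gamma\mu_k^2/(2k\ln2)-o(1))\epsilon^2$. Finally, $\mu_k^2/(2k\ln2)\to1$ as $k\to\infty$.

(b) Senders $i$ and $j$ use the lists $\{G_i,-G_i\}$ and $\{G_j,-G_j\}$. All other senders use lists of size one. The pair runs the noisy protocol for the sign of $\gamma_{ij}G_i\cdot G_j$. Since $\mathbb E|G_i\cdot G_j|\sim\sqrt{2n/\pi}$, the gain for large $n$ is at least
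$$\frac{\beta|\gamma_{ij}|\epsilon}{2\sqrt n}-\frac{(w_i+w_j)\ln2}n-O(\epsilon^3).$$
Take $n$ to be a large enough constant multiple of $\epsilon^{-2}$, rounded up. The comparison with $C_{\rm quantum}$ follows from Theorem 1. ∎

In [5], Bell pairs supply the quantum advantage. Here they cannot supply its leading term.

**Corollary 3 (Maximally entangled states).** *Suppose the shared state is pure and, for each sender, the nonzero eigenvalues of her reduced state are all equal. This includes any collection of Bell pairs and GHZ states. Then the weighted rate is at most $T+O(\epsilon^3)$.*

*Proof.* Local isometries preserve these eigenvalues. So at $s=0$, every factor $u_{ab}$ in Appendix D equals one. Equation (D3) and Lemma 8 then give
$$|q_{jl}(0)|\le\sqrt{F_j(0)F_l(0)}=O(d_0).$$
Also $\|\hat X_j\|^2=O(d_0)$ at $s=0$. Hence $\bar\rho=O(\epsilon\bar\rho+\epsilon^3)$, so $\bar\rho=O(\epsilon^3)$. Now apply (6). ∎

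## V. Discussion and conclusion

For weak interference with $\Gamma>0$, the Gaussian interference channel separates the three classes of resources:

- Shared randomness and Bell pairs gain $O(\epsilon^3)$ over treating interference as noise.
- General entanglement gains asymptotically $\Gamma\epsilon^2/\ln(1/\epsilon)$.
- Non-signaling boxes gain asymptotically $\Gamma\epsilon^2$, and sufficiently accurate noisy PR-boxes keep a constant fraction of this.

So a channel that only adds signals and noise can detect the limits of quantum non-locality. The gains are small in absolute terms, but the ratio of the super-quantum gain to the quantum gain is unbounded.

Our results are asymptotic in $\epsilon$, and they do not decide whether boxes beat entanglement at stronger interference. We do not know whether Theorem 2(b) extends to every accuracy above $\cos^2(\pi/8)$. For $K\ge3$, Lemma 4 uses one box shared by all senders, and it is open whether pairwise PR-boxes reach the same constant $\Gamma$.

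## Appendix A: Proof of Lemma 3

Write $U_i=(M_i,X_i)$. By the non-signaling condition, $M_i$ is independent of $U_{-i}$.

We use Talagrand's inequality [24]. It says that a law $\mu$ on $\mathbb R^n$ can be coupled to $N(0,vI)$ with expected squared distance at most $2vD(\mu\|N(0,vI))$.

**Step 1: rough bounds.** We have
$$I(M_i;Y_i)\le I(M_i;Y_i\mid U_{-i})\le I(X_i;\sqrt{P_i}X_i+Z\mid U_{-i})\le\frac n2\ln(1+P_i).$$
The last quantity is $n(T_i+O(\epsilon^2))$. The weighted sum of the first quantities is at least $nT$, so each inequality is tight to within $O(n\epsilon^2)$. Lemma 1 gives $\|X_i\|^2=1-O(\epsilon^2)$ and
$$\big\|\mathbb E[X_i\mid\sqrt sX_i+Z,U_{-i}]\big\|^2\le s+O(\epsilon^2)\qquad(0\le s\le P_i/2). \tag{A1}$$
Taking $s=0$ shows that $\langle X_i,X_j\rangle=O(\epsilon)$ for $i\ne j$.

For a classical strategy with shared variable $\lambda$, the same argument works with $\lambda$ adjoined to $U_{-i}$. In that case
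$$\langle X_i,X_j\rangle=\langle\mathbb E[X_i|\lambda],\mathbb E[X_j|\lambda]\rangle=O(\epsilon^2). \tag{A2}$$

**Step 2: expansion of one rate.** Fix $i$ and omit it from $M,X,Y,U,P$. Let $S=\sum_{j\ne i}h_{ij}X_j$ and $W=\epsilon S+Z_i$. By Step 1, $\|S\|^2=\eta_i+O(\epsilon)$.

For $s\le\epsilon^2$, applying (A1) to each $j\ne i$ gives $\|\mathbb E[S\mid\sqrt sS+Z,U]\|^2=O(\epsilon^2)$. So (3) yields
$$\tfrac1nI(S;W\mid U)=\tfrac12\epsilon^2\|S\|^2-O(\epsilon^4). \tag{A3}$$

Let $\mathsf h$ denote differential entropy. Then
$$I(M;Y)=\mathsf h(Y)-\mathsf h(Z)-I(S;W\mid U)-I(X;Y\mid M),$$
$$\frac{\mathsf h(Y)-\mathsf h(Z)}n=\frac12\ln(1+P)+\frac{\|Y\|^2-1-P}{2(1+P)}-\frac1nD\big(Y\|N(0,(1+P)I)\big). \tag{A4}$$
Expanding $\|Y\|^2$ gives
$$\frac{I(M;Y)}n=T_i+\epsilon\sum_{j\neq i}g_{ij}\langle X_i,X_j\rangle-\delta_i-\frac{I(X;Y\mid M)}n+O(\epsilon^3), \tag{A5}$$
where
$$\delta_i=\frac1nD\big(Y\|N(0,(1+P)I)\big)+\frac{P(1-\|X\|^2)}{2(1+P)} .$$
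Both terms of $\delta_i$ are nonnegative.

**Step 3: removing the interference from $I(X;Y\mid M)$.** By (A3), the law of $W$ given $U$ has average relative entropy $O(n\epsilon^4)$ from $N(0,I)$. Apply Talagrand's inequality for each value of $U$. This gives a representation
$$W=Z+\Xi,\qquad Z\text{ independent of }U,\qquad\|\Xi\|^2=O(\epsilon^4). \tag{A6}$$

Let $X'$ be a fresh sample from the law of $X$ given $M$, and put $\Delta=\sqrt P(X'-X)$. The Donsker–Varadhan bound, with test function $-|y-\sqrt Px|^2/4$, gives
$$I(X;Y\mid M)\ge-\mathbb E\ln\mathbb E_{X'}\exp\big(\Delta\cdot W/2-|\Delta|^2/4\big).$$
Since $\Delta\cdot\Xi/2\le|\Delta|^2/8+|\Xi|^2/2$, the right side is at least
$$-\mathbb E\ln\mathbb E_{X'}\exp\big(\Delta\cdot Z/2-|\Delta|^2/8\big)-O(n\epsilon^4).$$
The first term is exactly $n\kappa_i$, where we define
$$\kappa_i=\tfrac1nI(X_i;Y_i'\mid M_i),\qquad Y_i'=\tfrac12\sqrt{P_i}X_i+Z_i' .$$
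Thus (A5) holds as an upper bound with $\kappa_i$ in place of $I(X;Y\mid M)/n$. Taking the weighted sum shows that $\kappa_i=O(\epsilon^2)$.

**Step 4: resampling.** Let $X_i^*$ be a fresh sample from the law of $X_i$ given $(M_i,Y_i')$. Let $B$ be either $U_{-i}$ or, for a quantum strategy, $B_i$. In both cases $B$ is independent of $M_i$. Therefore
$$I(X_i^*;B)\le I(M_i,Y'_i;B)=I(Y_i';B\mid M_i)\le I(Y_i';X_i\mid M_i)=n\kappa_i .$$
This proves (b).

The function $m$ in (3) is nonincreasing, so $\|X_i^*-X_i\|^2\le16\kappa_i/P_i=O(\epsilon^2)$. Because the resampling is local,
$$\rho_{ij}-\langle X_i,X_j\rangle=\big\langle X_i^*-X_i,\mathbb E[X_j^*|U_i]\big\rangle+\big\langle\mathbb E[X_i|U_j],X_j^*-X_j\big\rangle .$$
By (A1) and the triangle inequality, all four vectors on the right have norm $O(\epsilon)$. Hence $\rho_{ij}=\langle X_i,X_j\rangle+O(\epsilon^2)$.

This gives $\bar\rho=O(\epsilon)$, and with (A2) it gives (d). Substituting in (A5) gives (6), with $\kappa_i+\delta_i$ in place of $\kappa_i$. The left side of (6) is at least $T$, so $\kappa_i+\delta_i=O(d_0)$. This proves (a).

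**Step 5: proof of (c).** Since $\delta_i=O(d_0)$, Talagrand's inequality couples $Y$ to $N(0,(1+P)I)$ with expected squared distance $O(nd_0)$. By (A6), the same is true of $\sqrt PX+Z$.

Now add independent standard Gaussian noise to both vectors. By convexity, the resulting relative entropy is at most half that expected squared distance. So
$$D\big(\sqrt PX+\sqrt2Z\,\big\|\,N(0,(2+P)I)\big)=O(nd_0).$$
Also $1-\|X\|^2=O(d_0)$. The identity (A4), applied to $\sqrt{P/2}\,X+Z$, gives
$$\tfrac1nI\big(X;\sqrt{P/2}\,X+Z\big)\ge\tfrac12\ln(1+P/2)-O(d_0).$$
The same holds for $X_i^*$, which has the same law. By (b), conditioning on $X_{-i}^*$ lowers the left side by at most $\kappa_i=O(d_0)$. Lemma 1 now gives (c). ∎

## Appendix B: A non-signaling box that selects correlated codewords

We prove Lemma 4. Here $\epsilon$ and $\zeta$ are fixed and $n\to\infty$.

**Typical sets.** Let $\Sigma$ have unit diagonal and off-diagonal entries $\epsilon b_{ij}$. For $I\subseteq[K]$, put $D_I=-\frac12\ln\det\Sigma_I$, with $D_\emptyset=0$. Under $N(0,\Sigma)$, the difference $D_I-D_{I\setminus i}$ is the mutual information between coordinate $i$ and the rest of $I$. It is therefore at most
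$$J_i:=D_{[K]}-D_{[K]\setminus i}=\frac{\epsilon^2}2\sum_{j\ne i}b_{ij}^2+O(\epsilon^3).$$

Let $\mathcal T_I$ be the set of tuples $(x_i)_{i\in I}$ with $|x_i\cdot x_j/n-\Sigma_{ij}|\le n^{-1/3}$ for all $i,j\in I$. Put $f_I=e^{nD_I}\mathbf 1_{\mathcal T_I}$ and $f_\emptyset=1$. Let $E_i$ average a function over a standard Gaussian $x_i$.

On $\mathcal T_I$, the density of $N(0,\Sigma_I)^{\otimes n}$ relative to the standard Gaussian is $e^{nD_I+o(n)}$. Hence, for $i\in I$,
$$E_if_I\le e^{o(n)}f_{I\setminus i},\qquad E_1\cdots E_Kf_{[K]}\ge e^{-o(n)}. \tag{B1}$$

**Lists.** The seed of sender $i$ is a list of $N_i=\lceil e^{n(J_i+\zeta)}\rceil$ independent standard Gaussian vectors. Let $\hat E_i$ average $x_i$ over this list. Call the list *good* if
$$|(\hat E_i-E_i)f_I|\le e^{-n\zeta/3}f_{I\setminus i} \tag{B2}$$
for all $I\ni i$ and all values of the other vectors.

We use the relative Vapnik–Chervonenkis inequality [25, Theorem 5.1]. For a class of VC dimension $v$ and $N$ samples, with probability at least $1-1/N$, every set $A$ in the class has empirical frequency within $O(\sqrt{z\Pr(A)}+z)$ of $\Pr(A)$. Here $z=v\ln N/N$.

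Each section of $\mathcal T_I$ in $x_i$ is an intersection of at most $2K$ half-spaces in the variables $(x_i,|x_i|^2)$. So these sections form a class of VC dimension $O(n)$. A section is empty unless the other vectors lie in $\mathcal T_{I\setminus i}$. By (B1), its probability is at most $e^{-n(D_I-D_{I\setminus i})+o(n)}$. It follows that a list is good with probability tending to one.

A sender whose list is not good gives the box a fixed good list instead. So we need to define the box only on good lists.

**The box.** Put
$$f=f_{[K]}+e^{-n\zeta/6}\sum_{I\ne[K]}f_I,\qquad \tilde f=\prod_{i=1}^K(1+E_i-\hat E_i)\,f .$$
The small extra terms in $f$ will keep $\tilde f$ nonnegative. A related padding appears in [13].

Expand the product. The operator $E_i-\hat E_i$ annihilates $f_I$ unless $i\in I$. In each nontrivial term, bound the first such factor by (B2). Bound each later factor by $E_j+\hat E_j$, and apply (B1) and (B2). This gives
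$$|\tilde f-f|\le e^{-n\zeta/3+o(n)}\sum_{I\ne[K]}f_I .$$
So $\tilde f\ge0$ for large $n$. The box outputs $(a_1,\dots,a_K)$ with probability
$$\frac{\tilde f\big(x_1(a_1),\dots,x_K(a_K)\big)}{N_1\cdots N_K\;E_1\cdots E_Kf}.$$

Operators with different indices commute, and $\hat E_i(1+E_i-\hat E_i)=E_i$. So these probabilities sum to one, and their sum over $a_i$ does not depend on list $i$. The box is therefore exactly non-signaling.

Outside $\mathcal T_{[K]}$ we have $\tilde f\le2e^{-n\zeta/6}\sum_{I\ne[K]}f_I$. By (B1) and (B2), the selected tuple lies in $\mathcal T_{[K]}$ with probability tending to one. The variable $\max_a|x_i(a)|^2/n$ has bounded second moment, since $\ln N_i=O(n)$. Hence $\langle\xi_i,\xi_j\rangle\to\Sigma_{ij}$ for all $i,j$. ∎

## Appendix C: An entangled strategy that selects correlated codewords

We prove Lemma 6. Fix large integers $\nu$ and $Q$, on which implied constants may depend. For each pair $e=\{i,j\}$ put $\nu_e=\lfloor\nu b_{ij}^2/4\rfloor$, and let $\nu_i=\sum_{e\ni i}\nu_e$.

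The construction lets a message select a measurement with few outcomes, in the spirit of Winter's measurement compression [26]. Its use of low-degree states and codes resembles [27].

**Measurements.** Sender $i$ has a Hilbert space with basis $|S\rangle$, where $S\subseteq[n]$ and $|S|\le\nu_i$. BCH codes provide a multiset $\mathcal C_i$ in $\{\pm1\}^n$, of size at most $2(2n)^{\nu_i}$, on which any $2\nu_i+1$ coordinates are independent and uniform [28].

The seed consists of $Q$ independent standard Gaussian vectors $G^1,\dots,G^Q$. The list consists of the coordinatewise products of each $G^u$ with each element of $\mathcal C_i$. So $N_i=Q|\mathcal C_i|$, which obeys the bound in the lemma.

Write $x_S=\prod_{t\in S}x_t$ and $v_S=Q^{-1}\sum_u(G^u_S)^2$. To a list entry $x$, associate the vector
$$|e_x\rangle=N_i^{-1/2}\sum_S\frac{x_S}{\sqrt{v_S}}\,|S\rangle .$$
Averaging over the signs gives three facts.

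1. We have $\sum_x|e_x\rangle\langle e_x|=I$, so these vectors define a measurement.

2. The operator $\sum_x|x|^2|e_x\rangle\langle e_x|$ is diagonal. In the mean of its entry at $S$, each $t\notin S$ contributes $1$, and each $t\in S$ contributes between $0$ and $Q$. So $\|\xi_i\|^2=1+O(1/n)$ for any shared state.

3. The operator $A_t=\mathbb E_G\sum_xx_t|e_x\rangle\langle e_x|$ only connects $S$ and $S\cup\{t\}$, for $t\notin S$. That entry is $\lambda_{|S|}=\mathbb E\sqrt{v_{S\cup\{t\}}/v_S}$.

The ratio under the last square root has mean one and tends to one almost surely as $Q\to\infty$. Hence $\lambda_{|S|}\to1$. Since the seeds are independent,
$$n\langle\xi_i,\xi_j\rangle=\langle\Psi|\sum_tA^{(i)}_t\otimes A^{(j)}_t|\Psi\rangle. \tag{C1}$$

**The state.** Let $k=(k_e)$ with $0\le k_e\le\nu_e$. Consider all families of disjoint sets $S_e\subseteq[n]$ with $|S_e|=k_e$. Each family gives a basis state in which sender $i$ holds $\bigcup_{e\ni i}S_e$. Let $|k\rangle$ be the normalized uniform superposition of these basis states. The vectors $|k\rangle$ are orthonormal.

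The shared state is
$$\Psi=\sum_k\prod_e\psi_e(k_e)\,|k\rangle .$$
Here $\psi_e$ is the unit vector proportional to $(\operatorname{sgn}b_e)^{k_e}$ on the range $\nu_e-\lfloor\sqrt{\nu_e}\rfloor\le k_e\le\nu_e$, with $\operatorname{sgn}0=1$.

Let $e=\{i,j\}$. The operator in (C1) can add an unused coordinate to $S_e$, or remove a coordinate from $S_e$. Counting families shows that its matrix element between $|k\rangle$ and $|k+1_e\rangle$ is
$$\lambda\lambda'\sqrt{(k_e+1)\big(n-\textstyle\sum_{e'}k_{e'}\big)},$$
where $\lambda,\lambda'$ are two of the numbers $\lambda_{|S|}$.

All other contributions involve a coordinate that is used both before and after the operator acts. They form a matrix with $O(1)$ bounded entries in each row and column. So they contribute $O(1)$ to (C1).

Let $n\to\infty$ and then $Q\to\infty$. We find that $\sqrt n\langle\xi_i,\xi_j\rangle$ tends to
$$2\sum_k\sqrt{k+1}\,\psi_e(k)\psi_e(k+1).$$
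This differs from $b_{ij}\sqrt\nu$ by at most an absolute constant. Choosing first $\nu$ and then $Q$ large enough proves the lemma. ∎

## Appendix D: Proof of the quantum dependence-balance inequality

Fix $j$ and let $S=\sum_{l\ne j}c_lX_l$, which acts on $B_j$. Matrix entries are taken in an eigenbasis of the reduced state $\sigma$ and restricted to its support. For eigenvalues $p_a,p_b>0$, put
$$m_{ab}=\frac{p_a+p_b}2,\qquad\ell_{ab}=\frac{p_a-p_b}{\ln p_a-\ln p_b},\qquad\omega_{ab}=\frac{m_{ab}}{\ell_{ab}},\qquad u_{ab}=\frac{\sqrt{p_ap_b}}{m_{ab}} .$$
When $p_a=p_b$, we set $\ell_{ab}=p_a$.

Let $\sigma_x$ be the subnormalized state of $B_j$ when $X_j=x$. The operators $E_x=\sigma^{-1/2}\sigma_x\sigma^{-1/2}$ form a measurement on the support of $\sigma$. We have
$$\alpha_t=\sigma^{1/2}A_t\sigma^{1/2},\qquad A_t=\sum_x(x_t-\hat X_{j,t})E_x .$$
Moreover $A_t^2\le\sum_x(x_t-\hat X_{j,t})^2E_x$. So $\operatorname{tr}\sigma A_t^2$ is at most the conditional variance of $X_{j,t}$.

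**Step 1: the rate of change of Holevo information.** We claim that
$$n\Phi_j(s)-n\Phi_j(0)\le-c_j\int_0^s\mathbb E\,\Omega\,ds',\qquad\Omega=\sum_{t,a,b}\omega_{ab}(\alpha_t)_{ab}(S_t)_{ba}. \tag{D1}$$
This involves only the initial operators $\sigma_x(0)$ and the commuting operators $S_t$. Suppose first that every $\sigma_x(0)$ is positive definite.

Put $L_x=c_jx+S$ and $k_x=\exp(y\cdot L_x/2-s|L_x|^2/4)$. Define
$$\tau_x=k_x\sigma_x(0)k_x,\qquad\tau=\sum_x\tau_x,\qquad\mathsf H(\tau)=-\operatorname{tr}\tau\ln\frac{\tau}{\operatorname{tr}\tau} .$$
The density of $V_s$ relative to $N(0,sI)$ is $\operatorname{tr}\tau$, and $\sigma=\tau/\operatorname{tr}\tau$. Therefore
$$n\Phi_j(s)=\mathbb E_{y\sim N(0,sI)}\Big[\mathsf H(\tau)-\sum_x\mathsf H(\tau_x)\Big].$$

For bounded $s$, the matrices $\tau_x$, their inverses and their derivatives grow at most exponentially in $|y|$. So differentiating in $s$ amounts to applying $\mathcal D=\partial_s+\frac12\sum_t\partial_{y_t}^2$ inside the expectation. Direct calculation gives
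$$\partial_{y_t}\tau_x=\tfrac12\{L_{x,t},\tau_x\},\qquad\mathcal D\tau_x=-\tfrac18\sum_t[S_t,[S_t,\tau_x]].$$

At a normalized state $\sigma$, the gradient of $\mathsf H$ is $-\ln\sigma$. Its Hessian in direction $A$ is $-\sum_{a,b}|(A-\sigma\operatorname{tr}A)_{ab}|^2/\ell_{ab}$. Write $\tilde S_t=S_t-\operatorname{tr}\sigma S_t$. The chain rule gives
$$\frac{\mathcal D\mathsf H(\tau)}{\operatorname{tr}\tau}=\sum_{t,a,b}\frac{\frac18(p_a-p_b)^2|(\tilde S_t)_{ab}|^2-\frac12\big|c_j(\alpha_t)_{ab}+m_{ab}(\tilde S_t)_{ab}\big|^2}{\ell_{ab}} .$$
Expand the square and discard the nonpositive term in $|\alpha|^2$. Since $m_{ab}^2-(p_a-p_b)^2/4=p_ap_b$, $\omega_{aa}=1$ and $\operatorname{tr}\alpha_t=0$, we get
$$\frac{\mathcal D\mathsf H(\tau)}{\operatorname{tr}\tau}\le-c_j\Omega-\frac12\mathcal J(\sigma),\qquad\mathcal J(\sigma)=\sum_{t,a,b}\frac{p_ap_b}{\ell_{ab}}|(\tilde S_t)_{ab}|^2. \tag{D2}$$
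For a single $\tau_x$ there is no $\alpha$ term. The same calculation then gives the equality
$$\mathcal D\mathsf H(\tau_x)=-\tfrac12(\operatorname{tr}\tau_x)\,\mathcal J(\tau_x/\operatorname{tr}\tau_x).$$

The function $\mathcal J$ is concave. To see this, note that
$$\frac{p_ap_b}{\ell_{ab}}=\int_0^1\Big(\frac\lambda{p_a}+\frac{1-\lambda}{p_b}\Big)^{-1}d\lambda .$$
Minimizing entry by entry, we obtain
$$\mathcal J(\sigma)=\sum_t\min_{z\in\mathbb R}\int_0^1\min_{A+A'=S_t-z}\Big[\frac{\operatorname{tr}\sigma AA^\dagger}\lambda+\frac{\operatorname{tr}\sigma A'^\dagger A'}{1-\lambda}\Big]d\lambda .$$
The bracket is linear in $\sigma$, and minima and integrals preserve concavity.

So the $\mathcal J$ terms together are nonpositive, and
$$\mathcal D\Big[\mathsf H(\tau)-\sum_x\mathsf H(\tau_x)\Big]\le-c_j\,\Omega\operatorname{tr}\tau .$$
This proves (D1) in the positive definite case.

In general, add a small multiple of the identity to each $\sigma_x(0)$, normalize, and pass to the limit. For this, write
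$$\Omega=\sum_{t,a,b}\sqrt{p_ap_b}\,\omega_{ab}(A_t)_{ab}(S_t)_{ba}.$$
The factor $\sqrt{p_ap_b}\,\omega_{ab}$ extends continuously by zero to $p_ap_b=0$, and the operators $A_t$ are uniformly bounded. Passing to subsequences along which the eigenbases and the $A_t$ converge shows that $\Omega$ is a bounded continuous function of $(\sigma_x)_x$. Dominated convergence then gives (D1).

**Step 2: extracting the logarithm.** For $l\ne j$, put $\beta_t=X_{l,t}-\hat X_{l,t}$. Then $\Omega=\sum_{l\neq j}c_l\Omega_l$, where
$$\Omega_l=\sum_{t,a,b}\omega_{ab}(\alpha_t)_{ab}(\beta_t)_{ba}.$$
Without the factor $\omega_{ab}$, this sum has expectation $nq_{jl}$.

Let $e_{tab}=m_{ab}|(A_t)_{ab}||(\beta_t)_{ab}|$. We claim that
$$|(\alpha_t)_{ab}(\beta_t)_{ba}|=u_{ab}e_{tab},\qquad\mathbb E\sum e_{tab}\le n,\qquad\mathbb E\sum u_{ab}^2e_{tab}\le n\sqrt{F_jF_l}. \tag{D3}$$
The first statement is immediate. The second follows from Cauchy–Schwarz, because $\operatorname{tr}\sigma A_t^2$ and $\operatorname{tr}\sigma\beta_t^2$ are bounded by conditional variances.

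For the third, Cauchy–Schwarz bounds the left side by the geometric mean of
$$\mathbb E\sum_{t,a,b}\frac{|(\alpha_t)_{ab}|^2}{m_{ab}}\qquad\text{and}\qquad\mathbb E\sum_{t,a,b}\frac{p_ap_b|(\beta_t)_{ab}|^2}{m_{ab}} .$$
Maximizing (8) entry by entry shows that the first sum is $nF_j$.

For the second sum we use that the global state is pure. In its Schmidt basis, the operator $\operatorname{tr}_{B_j}[\beta_t\Psi_{s,y}\Psi_{s,y}^\dagger]$ on $\mathcal H_j$ has entries $\sqrt{p_ap_b}(\beta_t)_{ba}$. So the second sum is $n$ times the quantity (8) for sender $l$, with $G$ restricted to the factor $\mathcal H_j$ of $B_l$. It is therefore at most $nF_l$. This proves (D3).

Finally, let $\theta=\frac12|\ln(p_a/p_b)|$. Then $\omega_{ab}=\theta\coth\theta$ and $1/u_{ab}=\cosh\theta$. The function $\theta\coth\theta-\ln\cosh\theta$ decreases from $1$ to $\ln2$. Also $z(1+|\ln z|)\le1+z^2$ for $z>0$. Hence
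$$u_{ab}\Big|\omega_{ab}-\ln\frac1{u_0}\Big|\le u_{ab}\Big(1+\Big|\ln\frac{u_{ab}}{u_0}\Big|\Big)\le u_0+\frac{u_{ab}^2}{u_0}.$$
Together with (D3), this gives
$$\Big|\frac1n\mathbb E\,\Omega_l-q_{jl}\ln\frac1{u_0}\Big|\le u_0+\frac{\sqrt{F_jF_l}}{u_0}.$$
Substituting in (D1) and using $|c_jc_l|\le1$ proves Lemma 7. ∎
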